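# The Price of Last-Iterate Convergence in Monotone Variational Inequalities with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of players $n$ enters last-iterate convergence in constrained monotone variational inequality (MVI) problems, when every player must have a small Frank-Wolfe gap. A rate of $1/t$ is attainable under three natural readings of "last iterate", but the optimal prefactor is different in each. Up to logarithmic factors, it is $1$ when the horizon is known, $n^{1/3}$ when the guarantee must hold in expectation at every round, and $n^{1/2}$ when it must hold at all rounds simultaneously. Our main positive result is a deterministic uncoupled algorithm under which every player's cumulative gap, and hence dynamic regret, is $\tilde{\mathcal O}(n^{1/3})$. Accelerated gradient methods give $\tilde{\mathcal O}(n^{1/2})$. We also prove that the minimax cumulative gap over $T$ rounds is $\tilde\Theta(\min\{T^{1/2},n^{1/3}\})$. The lower bound holds even for centralized randomized algorithms and scalar actions.

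## 1 Introduction

Consider $n$ players, where player $i$ chooses $x^i$ from a compact convex set $\mathcal X^i$, and a monotone operator $F=(F^1,\dots,F^n)$ on $\mathcal X=\prod_i\mathcal X^i$. A profile $x$ solves the associated MVI problem exactly when

$$\mathrm{Gap}^i(x):=\max_{s\in\mathcal X^i}(x^i-s)^\top F^i(x)=0\quad\text{for every } i .$$

This quantity is the Frank-Wolfe (FW) gap of player $i$. In a convex game, it bounds what the player can gain by deviating.

Chen and Mazumdar [6], like most of the literature, prove last-iterate rates for the sum of these gaps. Their constants grow with the size of $\mathcal X$, and therefore polynomially with $n$. An approximate Nash equilibrium only requires each player's gain to be small. It is thus natural to ask whether a larger population really slows down convergence for its individual members.

The answer depends on what "last iterate" means. In [6], the temperature of the generalized FW algorithm is tuned to a horizon $T$, and the rate concerns round $T$. Other works require a guarantee at every round. We show that this distinction decides whether the dependence on $n$ is polylogarithmic or polynomial, and we find the exponents.

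### 1.1 Related Literature

**Frank-Wolfe Methods.** The generalized FW algorithm of [6] has fixed-horizon rate $\tilde{\mathcal O}(T^{-1/2})$, and its stochastic variant has rate $\tilde{\mathcal O}(T^{-1/6})$. Hough [10] proves asymptotic convergence of the unregularized method. Both works measure the total gap.

**Gradient-Based and Halpern Methods.** The extragradient and optimistic gradient methods have last-iterate rate $\Theta(t^{-1/2})$ [3, 8]. Halpern's anchoring [9] improves this to $1/t$ [7, 17], which is the optimal order [15].

The closest result to ours is due to Cai and Zheng [4]. In an $L$-Lipschitz monotone game of diameter $D$, their deterministic uncoupled algorithm plays profiles with $\min_{g\in N_{\mathcal X}(x_t)}\|F(x_t)+g\|=\mathcal O(LD/t)$, where $N_{\mathcal X}$ is the normal cone. For $n$ action sets of unit diameter, each player then has gap $\mathcal O(L\sqrt n/t)$ and dynamic regret $\mathcal O(L\sqrt n\log T)$. We know of no better dependence on $n$ at these rates in general monotone games.

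**Fixed-Horizon and Anytime Guarantees.** Regularization gives fixed-horizon guarantees that are logarithmic in $n$, as Ao, Cen and Chi [1] show for zero-sum polymatrix games. Cai, Luo, Wei and Zheng [2] emphasize that such guarantees do not control day-to-day play. They convert averaged iterates into played ones when utilities are linear. Under noise, Kim and Alacaoglu [11] closed a gap between the known fixed-horizon and anytime rates of single-loop methods. We know of no earlier lower bound that separates these notions in terms of $n$.

**Techniques.** Our inner solver is a standard combination of Halpern's iteration [7, 12] with a fixed-point computation of the proximal step [14]. The power $3/2$ behind our prediction estimate also appears in ball-oracle acceleration [5] and in the optimal high-order rates for MVIs [18, 19]. Our lower bounds use Nemirovski's idea of a chain of hidden directions with decreasing offsets [13], here built from Skorokhod's reflection map [16]. To this we add a player who pays whenever the others explore.

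### 1.2 Our Contributions

Write $\mathrm{Gap}=\max_i\mathrm{Gap}^i$, and let $x_t$ be the profile played in round $t$. The table gives the best possible $C$, up to logarithmic factors.

| Guarantee | Optimal $C$ | Upper bound | Lower bound |
|---|---|---|---|
| $\mathrm{Gap}(x_T)\le C/T$ for a known $T$ | $1$ | Corollary 3.1.1 | known [15] |
| $\mathbb E[\mathrm{Gap}(x_t)]\le C/t$ for every $t$ | $n^{1/3}$ | Corollary 4.1.1 | Corollary 5.1.1 |
| $\mathbb P(\mathrm{Gap}(x_t)\le C/t\ \ \forall t)\ge 2/3$ | $n^{1/2}$ | known [4] | Corollary 5.2.1 |
| $\max_i\mathbb E\sum_{t\le T}\mathrm{Gap}^i(x_t)\le C$ | $\min\{T^{1/2},n^{1/3}\}$ | Theorem 4.1, Corollary 3.1.1 | Theorem 5.1 |

The first row is essentially folklore. Our contributions are the $n^{1/3}$ algorithm and the lower bounds in the other three rows. In particular, anytime convergence is exponentially more expensive in the number of players than fixed-horizon convergence, even with exact feedback.

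## 2 Problem Formulation

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection onto $\mathcal X$. The notation $\tilde{\mathcal O}$ hides powers of $\log(nt)$ or $\log(nT)$.

**Assumption 2.1.** Each $\mathcal X^i$ is a nonempty compact convex set of diameter at most $1$ in a finite-dimensional Euclidean space. For all $x,x'\in\mathcal X$ and all $i$,

$$(F(x)-F(x'))^\top(x-x')\ge0,\qquad \|F(x)-F(x')\|\le\|x-x'\|,\qquad \|F^i(x)\|\le1 .$$

It follows that $\mathcal X$ has diameter at most $\sqrt n$, and that

$$0\le \mathrm{Gap}(x)\le1,\qquad |\mathrm{Gap}(x)-\mathrm{Gap}(x')|\le2\|x-x'\|. \tag{1}$$

**Example: Convex Games.** Let $F^i=\nabla_{x^i}f^i$, where the loss $f^i$ is convex in $x^i$. The dynamic regret of player $i$ satisfies

$$\sum_{t=1}^T\Big(f^i(x_t)-\min_{s\in\mathcal X^i}f^i(s,x_t^{-i})\Big)\le\sum_{t=1}^T\mathrm{Gap}^i(x_t).$$

We call the right-hand side the player's *cumulative gap*.

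In each round $t=1,2,\dots$, an algorithm plays $x_t\in\mathcal X$ and observes $F(x_t)$. It has no other access to $F$, so every evaluation counts as a played round.

Our algorithms are *uncoupled*: player $i$ uses only $\mathcal X^i$, the observed values of $F^i$, the number $n$, and a common clock. Our lower bounds allow arbitrary centralized randomized algorithms.

Section 3 treats a known horizon. Section 4 presents the $n^{1/3}$ algorithm. Section 5 states the lower bounds, and Section 6 sketches their proofs. Complete proofs are in the appendices.

## 3 Warm-Up: A Known Horizon

Fix a center $y\in\mathcal X$ and a temperature $\tau>0$. With a quadratic regularizer, the generalized FW direction at $x$ is $\arg\min_{s\in\mathcal X}\{s^\top F(x)+\frac\tau2\|s-y\|^2\}$. Its fixed point is the *smoothed equilibrium* $J_\tau(y)$, that is, the unique $x\in\mathcal X$ with

$$(F(x)+\tau(x-y))^\top(s-x)\ge0,\quad\forall s\in\mathcal X. \tag{2}$$

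**Lemma 3.1.** *The map $J_\tau$ is nonexpansive, and $\mathrm{Gap}(J_\tau(y))\le\tau$ for all $y\in\mathcal X$.*

The following routine approximates a smoothed equilibrium.

---

**Algorithm 1** $\mathrm{Solve}(y,\tau,w,\xi)$

1: **Input:** Center $y\in\mathcal X$, temperature $\tau>0$, warm start $w\in\mathcal X$, and tolerance $\xi\in(0,1]$
2: $\bar\tau=\min\{\tau,1\}$, $\ \gamma=1/(2+2\tau)$, $\ S=\lceil20/\bar\tau\rceil$, $\ P=\lceil\log_2(2\sqrt n\,S^2/\xi)\rceil$
3: **for** $P$ passes **do**
4: $\quad w_0=w$
5: $\quad$ **for** $j=0,1,\dots,S-1$ **do**
6: $\qquad v=w_j$
7: $\qquad$ Repeat $P$ times: play $v$, then set $v\leftarrow\Pi\big(w_j-\gamma F(v)-\gamma\tau(v-y)\big)$
8: $\qquad w_{j+1}=\big(w_0+(j+1)v\big)/(j+2)$
9: $\quad$ **end for**
10: $\quad w\leftarrow w_S$
11: **end for**, and **return** $w$

---

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 1 lasts $P^2S$ rounds and returns a point within distance $\xi$ of $J_\tau(y)$. The sum of $\mathrm{Gap}$ over these rounds is at most $30P^3(1+\|w-J_\tau(y)\|)$, where $w$ is the warm start.*

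**Corollary 3.1.1.** *For a known $T$, there is a deterministic uncoupled algorithm with $\mathrm{Gap}(x_T)=\mathcal O(\log^2(nT)/T)$. There is also one with $\sum_{t\le T}\mathrm{Gap}(x_t)=\mathcal O(\sqrt T\log^2(nT))$.*

The proofs are in Appendix A. The duration of Algorithm 1 barely depends on $n$. However, the bound on the gap incurred along the way is proportional to the warm-start error, which can be as large as $\sqrt n$.

## 4 Cumulative Gap of Order $n^{1/3}$

To converge without a horizon, we lower the temperature in stages. If each stage starts from the previous output, the warm-start errors add up to the distance traveled, which again gives $\sqrt n$. We therefore move the center of the regularizer so that the next smoothed equilibrium can be predicted, and we jump to the prediction.

---

**Algorithm 2** Extrapolated Smoothed Equilibria

1: **Input:** Anchor $x_0\in\mathcal X$
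2: $\alpha=1/(2n^{1/3})$, $\ p_{-2}=p_{-1}=x_0$
3: **for** $k=0,1,2,\dots$ **do**
4: $\quad\tau_k=\alpha^{-1}(1+\alpha)^{-k}$
5: $\quad y_k=p_{k-1}+\alpha(x_0-p_{k-1})$
6: $\quad p_k=\mathrm{Solve}\big(y_k,\ \tau_k,\ \Pi(2p_{k-1}-p_{k-2}),\ \alpha\min\{\tau_k,1\}\big)$
7: **end for**

---

The cooling rate in Line 4 equals the anchoring weight in Line 5. This choice makes the prediction errors square-summable over the entire run.

**Lemma 4.1.** *Let $\bar p_{-2}=\bar p_{-1}=x_0$ and $\bar p_k=J_{\tau_k}(\bar p_{k-1}+\alpha(x_0-\bar p_{k-1}))$. Then*

$$\sum_{k=0}^\infty\|\bar p_k-2\bar p_{k-1}+\bar p_{k-2}\|^2\le4\alpha^2n .$$

The lemma needs no differentiability of $F$. In $T$ rounds there are $\tilde{\mathcal O}(1/\alpha)$ stages, and a typical prediction error has order $\alpha^{3/2}\sqrt n$. By Theorem 3.1, the total cost is $\tilde{\mathcal O}(1/\alpha+\sqrt{\alpha n})$. Our choice of $\alpha$ balances the two terms.

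**Theorem 4.1.** *Under Assumption 2.1, the profiles played by Algorithm 2 satisfy, for every $T\ge1$,*

$$\sum_{t=1}^T\mathrm{Gap}(x_t)=\mathcal O\big(n^{1/3}\log^4(nT)\big).$$

*In a convex game, the same bound holds for every player's dynamic regret.*

The gap may spike just after a jump. Randomizing the common clock spreads out these spikes.

**Corollary 4.1.1.** *There is an uncoupled algorithm, using a shared random seed, with $\mathbb E[\mathrm{Gap}(x_t)]=\mathcal O(n^{1/3}\log^4(nt)/t)$ for every $t\ge1$.*

The proofs are in Appendix B.

## 5 Lower Bounds

We first show that Corollary 3.1.1 and Theorem 4.1 together give the optimal cumulative gap at every horizon.

**Theorem 5.1.** *There are absolute constants $c,n_0>0$ such that the following holds for all $n\ge n_0$, all $T\ge4$, and every algorithm.*

*(1) There are a convex game satisfying Assumption 2.1, with all $\mathcal X^i=[-\frac12,\frac12]$, and a player $i$ such that*

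$$\mathbb E\Big[\sum_{t=1}^T\mathrm{Gap}^i(x_t)\Big]\ge\frac{c\,\min\{T^{1/2},n^{1/3}\}}{\log^2n}.$$

*(2) There are such a game and a player whose expected dynamic regret is at least $c\min\{T^{1/2},n^{1/4}\}/\log^3n$.*

Taking $T=n$ in part (1) gives the following consequence.

**Corollary 5.1.1.** *If $\mathbb E[\mathrm{Gap}(x_t)]\le C/t$ for all $t\le n$ on every instance, then $C=\Omega(n^{1/3}/\log^3n)$.*

The next theorem concerns algorithms that are not allowed any spikes. Once such an algorithm commits to small gaps from round $m$ on, it needs a total allowance of order $\sqrt n$ to get substantially below accuracy $1/m$.

**Theorem 5.2.** *Let $c_0=10^{-5}$, and let $m,T$ be integers with $2\le m\le n/2$ and $T\ge m$. Suppose that $\epsilon_m,\dots,\epsilon_T>0$ satisfy*

$$\max_t\epsilon_t\le c_0,\qquad\epsilon_T\le c_0/m,\qquad\sum_{t=m}^T\epsilon_t\le c_0\sqrt n .$$

*Then, for every algorithm, there is a convex game satisfying Assumption 2.1 in which*

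$$\mathbb P\big(\mathrm{Gap}(x_t)\le\epsilon_t\text{ for all }m\le t\le T\big)<2/3 .$$

**Corollary 5.2.1.** *Suppose that $\mathbb P(\mathrm{Gap}(x_t)\le Ct^{-\nu}\ \ \forall t)\ge2/3$ on every instance. If $\nu=1$, then $C=\Omega(\sqrt n/\log n)$. If $0<\nu<1$, then $C=\Omega_\nu(n^{\nu^2/2})$.*

Thus the algorithm of [4] is optimal in $n$, up to a logarithm, among pathwise guarantees of order $1/t$. Moreover, no polynomial pathwise rate admits a polylogarithmic prefactor.

For $\nu=1$, the proof uses only rounds $t\le n^2$, so logarithmic factors in $t$ do not affect the exponents. The lower bounds also apply to any noisy feedback model that includes exact feedback as a special case.

## 6 Proof Sketch of Theorems 5.1 and 5.2

We split the players into $m$ groups, each with a hidden direction. A group's direction is revealed only after the preceding group has moved far enough along its own. Until the last group moves, the average gap is $\Omega(1/m)$.

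One further player, the *observer*, must match a target that depends on the positions of the groups. We preserve monotonicity by adding a restoring force wherever this target varies.

For Theorem 5.1, the target is random at every scale. A step of length $\delta\le1$ into new territory then costs the observer $\tilde\Omega(\delta)$. Each of the $m$ levels therefore costs $\tilde\Omega(1)$, whether it is crossed in one jump or in many small steps. The total cost is $\tilde\Omega(\min\{m,T/m\})$, and the construction needs $\tilde{\mathcal O}(m^3)$ players.

For Theorem 5.2, the target changes only at one random location along the last hidden direction. The observer's gap is proportional to the overshoot when that location is first passed. The algorithm must therefore cover a distance of order $\sqrt n$ in steps of order $\epsilon_t$.

## 7 Conclusion

In monotone problems with many players, the three readings of last-iterate convergence have three different optimal dependences on $n$. Occasional well-predicted jumps reduce the cumulative gap from order $n^{1/2}$ to order $n^{1/3}$, and no algorithm does better.

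Our bounds are tight for the FW gap. For dynamic regret measured in actual losses, they leave the exponent between $1/4$ and $1/3$. Our hard operators are Lipschitz in the Euclidean norm, but their Jacobians are discontinuous and the observer is sensitive to coordinated moves of a whole group. The exponents may change under the Lipschitz Jacobian assumption of [6], or under a bound on the total influence on each player.

# Appendices

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $x=J_\tau(y)$ and $x'=J_\tau(y')$. Test Eq. (2) for each point at the other, and add. Monotonicity gives $\|x-x'\|^2\le(y-y')^\top(x-x')$, so $J_\tau$ is nonexpansive.

Varying only block $i$ in Eq. (2) gives $(x^i-s)^\top F^i(x)\le\tau(y^i-x^i)^\top(x^i-s)\le\tau$ for all $s\in\mathcal X^i$. $\square$

### A.2 Proof of Theorem 3.1

We use Lieder's theorem [12]: if $R$ is nonexpansive with a fixed point $x^*$, and $w_{j+1}=(w_0+(j+1)R(w_j))/(j+2)$, then $\|w_j-R(w_j)\|\le2\|w_0-x^*\|/(j+1)$.

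**The proximal map.** Let $G(v)=F(v)+\tau(v-y)$ and $x^*=J_\tau(y)$. For any $w$, the map $v\mapsto\Pi(w-\gamma G(v))$ is a $\frac12$-contraction of $\mathcal X$. Its fixed point $R(w)$ satisfies

$$\big(R(w)-w+\gamma G(R(w))\big)^\top(s-R(w))\ge0,\quad\forall s\in\mathcal X. \tag{3}$$

We have $R(x^*)=x^*$. Since $G$ is $\tau$-strongly monotone, the argument of Appendix A.1 shows that $R$ is $(1+\gamma\tau)^{-1}$-Lipschitz. With $\delta(w)=\|w-R(w)\|$, it follows that

$$\|w-x^*\|\le\Big(1+\frac1{\gamma\tau}\Big)\delta(w)=\Big(3+\frac2\tau\Big)\delta(w)\le\frac S4\,\delta(w). \tag{4}$$

**Accuracy.** Line 7 computes $R(w_j)$ with error at most $\zeta:=2^{-P}\sqrt n\le\xi/(2S^2)$. Consider a pass that starts at distance $\rho$ from $x^*$. Its iterate $w_j$ is within $j\zeta$ of the exact Halpern iterate, and $\delta$ is $2$-Lipschitz. Hence

$$\delta(w_j)\le\frac{2\rho}{j+1}+2j\zeta. \tag{5}$$

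By Eqs. (4) and (5), the pass ends at distance at most $\rho/2+\xi/4$ from $x^*$. After $l$ passes, the distance is therefore $\rho_l\le2^{-l}\rho_0+\xi/2$. In particular, $\rho_P\le\xi$.

**Cost.** Varying one block in Eq. (3) gives $\mathrm{Gap}(R(w))\le\tau+\delta(w)/\gamma$. Every profile played in Line 7 is within $\delta(w_j)$ of $R(w_j)$. By Eq. (1), its gap is at most $\bar\tau+6\delta(w_j)$. For $\tau>1$, this bound holds simply because $\mathrm{Gap}\le1$.

By Eq. (5) and $1+\ln S\le P$, a pass starting at distance $\rho_l$ contributes at most

$$P\big(S\bar\tau+12\rho_l(1+\ln S)+6S^2\zeta\big)\le24P+12P^2\rho_l .$$

Since $\sum_{l<P}\rho_l\le2\rho_0+P/2$, the total is at most $30P^3(1+\rho_0)$. $\square$

### A.3 Proof of Corollary 3.1.1

For $\tau\in[1/T,1]$ and any $x_0\in\mathcal X$, run $\mathrm{Solve}(x_0,\tau,x_0,\tau)$ and then keep playing its output. The routine lasts $\mathcal O(\log^2(nT)/\tau)$ rounds. Its output has gap at most $3\tau$, by Lemma 3.1 and Eq. (1).

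For the first claim, let $\tau$ be a sufficiently large multiple of $\log^2(nT)/T$. If this exceeds $1$, the claim is trivial. For the second claim, take $\tau=T^{-1/2}$ and bound the gap by $1$ while the routine runs. $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Translate so that $x_0=0$. Then $\|\bar p_k\|^2\le n$. Put $q_k=\bar p_k-\bar p_{k-1}$ and $r_k=\|q_k-q_{k-1}\|$. Let

$$g_k=(1-\alpha)\bar p_{k-1}-\bar p_k=-q_k-\alpha\bar p_{k-1}.$$

Eq. (2) reads $(F(\bar p_k)-\tau_kg_k)^\top(s-\bar p_k)\ge0$ for all $s\in\mathcal X$. For $k=0$, the choice $s=0$ gives

$$r_0=\|q_0\|\le\|F(\bar p_0)\|/\tau_0\le\alpha\sqrt n .$$

For $k\ge1$, test the inequalities for $k$ and $k-1$ at each other's solutions, and add. Monotonicity gives $(\tau_kg_k-\tau_{k-1}g_{k-1})^\top q_k\ge0$. Now $\tau_{k-1}=(1+\alpha)\tau_k$, and direct substitution yields

$$g_k-(1+\alpha)g_{k-1}=-(q_k-q_{k-1})+\alpha^2\bar p_{k-2}.$$

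Therefore $(q_k-q_{k-1})^\top q_k\le\alpha^2\bar p_{k-2}^\top q_k$. The two inner products satisfy

$$
\begin{aligned}
2(q_k-q_{k-1})^\top q_k&=r_k^2+\|q_k\|^2-\|q_{k-1}\|^2,\\
2\bar p_{k-2}^\top q_k&=\|\bar p_k\|^2-\|\bar p_{k-1}\|^2-\|q_k\|^2-2q_{k-1}^\top q_k\le\|\bar p_k\|^2-\|\bar p_{k-1}\|^2+r_k^2 .
\end{aligned}
$$

Summing over $k=1,\dots,M$ gives

$$(1-\alpha^2)\sum_{k=1}^Mr_k^2\le\|q_0\|^2+\alpha^2n\le2\alpha^2n .$$

Since $\alpha\le1/2$, we conclude that $\sum_{k\ge0}r_k^2\le(1+8/3)\alpha^2n\le4\alpha^2n$. $\square$

### B.2 Proof of Theorem 4.1

Lemma 3.1 and Theorem 3.1 give $\|p_k-\bar p_k\|\le\alpha+(1-\alpha)\|p_{k-1}-\bar p_{k-1}\|$. By induction, $\|p_k-\bar p_k\|\le1$ and $\|J_{\tau_k}(y_k)-\bar p_k\|\le1$. The warm-start error in stage $k$ is thus at most

$$\|2p_{k-1}-p_{k-2}-J_{\tau_k}(y_k)\|\le r_k+4 .$$

Write $\bar\tau_k,S_k,P_k$ for the parameters of stage $k$, and let round $T$ belong to stage $M$. If $M\ge1$, then stage $M-1$ has ended and lasted at least $1/\tau_{M-1}$ rounds. Hence $\alpha(1+\alpha)^{M-1}\le T$. In all cases,

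$$M+1=\mathcal O(\alpha^{-1}\log(nT)),\qquad P_k=\mathcal O(\log(nT))\quad\text{for }k\le M. \tag{6}$$

By Theorem 3.1, Lemma 4.1 and the Cauchy–Schwarz inequality,

$$\sum_{t=1}^T\mathrm{Gap}(x_t)\le\sum_{k=0}^M30P_k^3(5+r_k)\le\mathcal O(\log^3(nT))\Big(M+1+\alpha\sqrt{n(M+1)}\Big).$$

This is $\mathcal O\big((\alpha^{-1}+\sqrt{\alpha n})\log^4(nT)\big)=\mathcal O(n^{1/3}\log^4(nT))$. $\square$

### B.3 Proof of Corollary 4.1.1

Divide real time into consecutive windows of lengths $2^{j+1}$, for $j=0,1,\dots$. In window $j$, execute rounds $2^j,\dots,2^{j+1}-1$ of Algorithm 2 consecutively. Start them after a shared delay drawn uniformly from $\{0,\dots,2^j\}$. In each remaining round, play $p_{M-1}$, where $M$ is the first unfinished stage.

Fix $t$ in window $j$, so that $2^{j+1}-1\le t<2^{j+2}$. Any given round of Algorithm 2 is executed at time $t$ with probability at most $2^{-j}$. By Theorem 4.1, these rounds contribute $\mathcal O(n^{1/3}\log^4(nt)/t)$ to the expected gap.

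Otherwise, the gap at time $t$ is $\mathrm{Gap}(p_{M-1})\le5\bar\tau_M$. For $M\ge1$, this follows from $\mathrm{Gap}(p_{M-1})\le\min\{1,3\tau_{M-1}\}$. For $M=0$, it follows from $\bar\tau_0=1$.

The next round of Algorithm 2 belongs to stage $M$ and has index in $[2^j,t+1]$. By Eq. (6),

$$t/4<2^j\le\sum_{k\le M}P_k^2S_k=\mathcal O\big(\alpha^{-1}\log^3(nt)/\bar\tau_M\big).$$

Hence $\bar\tau_M=\mathcal O(n^{1/3}\log^3(nt)/t)$, which completes the proof. $\square$

## C Proofs for Section 5

### C.1 The Hard Operators

Fix integers $m\ge2$ and $N,d\ge1$, and reals $\theta,\Delta>0$, such that

$$2mN\le n,\qquad2\theta\le\Delta\le\frac H{2m},\qquad\text{where }H=\frac{\sqrt N}8. \tag{7}$$

**Players.** Groups $1,\dots,m-1$ have $N$ players each, and group $m$ has $mN$ players. Each group player has action set $[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$. All other players have action set $[-\frac12,\frac12]$. One of them is the observer, with action $x^o$ and coordinate vector $e_o$.

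**The chain.** Let $e_k$ be a unit vector supported on the coordinates of group $k$, with entries of equal magnitude and independent uniform signs. Set $v_k=e_k$ for $k<m$, and $v_m=e_m/\sqrt m$. Each $z_k=v_k^\top x$ ranges over $[-4H,4H]$. With $h_k=H+(m-k)\Delta\le2H$, define

$$U_0=0,\qquad U_k=\max\{U_{k-1},\,h_k-z_k\},\qquad u_k=U_k-U_{k-1}\ge0 .$$

**The operator.** Given $b_k\ge\theta$ and $0\le a_k\le\sqrt N$, let

$$\psi_k=\min\{(e_k^\top x-b_k)_+,\,a_k\}.$$

Let $W:\mathbb R^m\to[-\frac14,\frac14]$ be $1$-Lipschitz. The $b_k$ and $W$ may be random, but are independent of the $e_k$. Define

$$F(x)=\frac15\Big[\sum_{k=1}^m(\psi_ke_k-u_kv_k)+\big(x^o-W(\psi)\big)e_o\Big]. \tag{8}$$

**Lemma C.1.** *The operator (8) has the following properties.*

*(i) It satisfies Assumption 2.1 and comes from a convex game.*

*(ii) The observer's gap is at least $|x^o-W(\psi)|/20$.*

*(iii) If $\psi_m=0$ and $z_m+\sum_k\psi_k\le H/2$, then the average gap of the group players is at least $1/(640m)$.*

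*Proof.* (i) Take two profiles $x,x'$, and let hats denote differences, as in $\hat u=u-u'$. If $u_k>0$, then $U_k=h_k-z_k$, whereas $U_k'\ge h_k-z_k'$ always holds. Thus $u_k(\hat U_k+\hat z_k)\le0$. Symmetrically, $u_k'(\hat U_k+\hat z_k)\ge0$. Subtracting and summing gives

$$-\hat u^\top\hat z\ge\sum_k\hat u_k\hat U_k=\tfrac12\big(\hat U_m^2+\|\hat u\|^2\big).$$

In particular, $\|\hat u\|\le2\|\hat z\|\le2\|\hat x\|$. We also have $\hat\psi_k\,e_k^\top\hat x\ge\hat\psi_k^2$ and $\|\hat\psi\|\le\|\hat x\|$. Consequently,

$$5\hat F^\top\hat x\ge\|\hat\psi\|^2+(\hat x^o)^2-|\hat x^o|\,\|\hat\psi\|\ge0,\qquad5\|\hat F\|\le(1+2+2)\|\hat x\| .$$

The restrictions of $e_k$ and $v_k$ to one player have norm at most $1/\sqrt N$. Since $u_k\le6H<\sqrt N$ and $\psi_k\le\sqrt N$, group players have $\|F^i\|\le2/5$. The observer has $|F^o|\le3/20$.

Fix the other players' actions. For a player in group $k$, the map $x^i\mapsto F^i$ has the form $\varphi(e^\top x^i)e$, where $e$ is the restriction of $e_k$. The function $\varphi$ is continuous, and it is nondecreasing by monotonicity. Hence this map is the gradient of a convex loss. The observer has loss $(x^o-W(\psi))^2/10$, and the remaining players have loss zero.

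(ii) Since $|W|\le1/4$, the observer can move at least $1/4$ in the direction of $W-x^o$.

(iii) Because $\psi_m=0$, the restriction of $F$ to each group $k$ is $(\psi_k-u_k)v_k/5$. If $u_k>\psi_k$, then $U_k=h_k-z_k>0$, so $z_k\le2H$. The group can raise $z_k$ to $4H$, so its total gap is at least $\frac{2H}5(u_k-\psi_k)$. This bound is trivial when $u_k\le\psi_k$.

Since $\sum_ku_k=U_m\ge H-z_m$, the total over all groups is at least $H^2/5=N/320$. There are fewer than $2mN$ group players. $\square$

### C.2 The Directions Are Learned One at a Time

We run the algorithm against a simulated oracle that maintains a *level* $\kappa_t$, starting from $\kappa_1=1$. When $x_t$ is played, the oracle acts as follows.

- If $\kappa_t<m$ and $z_{\kappa_t}(x_t)>\Delta-\theta$, it sets $\kappa_{t+1}=\kappa_t+1$. Otherwise it sets $\kappa_{t+1}=\kappa_t$.
- It answers with Eq. (8), after replacing $u_k$ by $0$ for $k>\kappa_{t+1}$, and $\psi_k$ by $0$ for $k>\kappa_t$. The latter replacement is also made inside $W$.

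Let $\mathcal G$ be the event that, in this simulation, $|e_k^\top x_t|\le\theta$ for all $t\le T$ and all $k>\kappa_t$.

**Lemma C.2.** *We have $\mathbb P(\mathcal G^c)\le2mT\exp(-2d\theta^2)$. On $\mathcal G$, the simulated and true runs coincide through round $T$.*

*Proof.* Fix $t$ and $k$, and condition on all randomness other than $e_k$, including the algorithm's seed. The simulation does not consult $e_k$ until it reaches level $k$. Thus the event $\{\kappa_t<k\}$, and on it the profile $x_t$, are determined.

On that event, $e_k^\top x_t$ is a sum of independent signs whose squared coefficients total at most $1/(4d)$. Hoeffding's inequality and a union bound give the first claim.

On $\mathcal G$, the true $\psi_k$ vanishes for $k>\kappa_t$, because $b_k\ge\theta$. Let $l=\kappa_{t+1}$, and suppose that $l<m$. Then $z_l\le\Delta-\theta$. This follows from the update rule if the level did not change, and from $z_l\le\theta\le\Delta-\theta$ if it did. For $k>l$, we obtain

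$$h_k-z_k\le h_l-\Delta+\theta\le h_l-z_l\le U_l ,$$

so the true $u_k$ vanishes. Every simulated answer therefore equals $F(x_t)$. $\square$

### C.3 Proof of Theorem 5.1

All summands are nonnegative, so we may assume $T\le n$. The parameters $m\ge2$ and $a\ge1$ will be chosen below so that $m^2\le T$ and $2mN\le n$. Set

$$d=1,\qquad\theta=2\sqrt{\ln n},\qquad\Delta=a+2\theta,\qquad N=\lceil256m^2\Delta^2\rceil,\qquad K=\lceil4\log_2n\rceil .$$

Take $b_k=\theta$ for all $k$, $a_k=a$ for $k<m$, and $a_m=0$. Then Eq. (7) holds, and $\mathbb P(\mathcal G^c)\le n^{-6}$.

**Step 1: The target.** For $k<m$ and $1\le j\le K$, let $\omega_{k,j}:\mathbb R\to[-1,1]$ linearly interpolate independent uniform signs placed at the integers. Define

$$W_k(s)=\frac1{4K}\sum_{j=1}^K2^{-j}\omega_{k,j}(2^js),\qquad\beta_k(\psi)=\Big(\min\big\{\psi_k-\tfrac14,\ \tfrac14-\max_{l>k}|\psi_l|\big\}\Big)_+,$$

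$$W(\psi)=\sum_{k<m}\mathrm{median}\{-\beta_k(\psi),\,W_k(\psi_k),\,\beta_k(\psi)\}.$$

Each summand is $1$-Lipschitz, is bounded by $1/4$, and vanishes outside the open set $\{\beta_k>0\}$. These sets are disjoint. A segment joining two of them contains a point at which both corresponding summands vanish. Hence $W$ is $1$-Lipschitz and bounded by $1/4$.

In the simulation, answers in rounds with $\kappa_t<k$ do not depend on $W_k$. Other answers depend on it only through $W_k(\psi_k(x_t))$. If $\kappa_t=k$ and $\psi_k\ge1/2$, then $W(\psi)=W_k(\psi_k)$.

**Step 2: The cost of progress.** For a simulated round with $\kappa_t=k<m$, define

$$\delta_t=\Big(\psi_k(x_t)-\max\big(\{\tfrac12\}\cup\{\psi_k(x_s):s<t,\ \kappa_s=k\}\big)\Big)_+ .$$

Set $\delta_t=0$ when $\kappa_t=m$. Leaving level $k$ requires $z_k>a+\theta$, and hence $\psi_k=a$. The $\delta_t$ of each completed level therefore sum to $a-1/2$.

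Let $\eta_t=\min\{\delta_t,1\}$ if $\delta_t\ge2^{1-K}$, and $\eta_t=0$ otherwise. Let $E_t=|x_t^o-W(\psi)|$, evaluated at the simulated $\psi$.

Call a sign of $W_k$ *exposed* if it has nonzero weight in $W_k(\psi_k(x_s))$ for some $s<t$ with $\kappa_s\ge k$. Let $\mathcal F_t$ be generated by the seed, all the $e_k$, and the exposed signs. Then $x_t$ and $\eta_t$ are $\mathcal F_t$-measurable, while the unexposed signs remain independent and uniform. We claim that

$$\mathbb E[E_t\mid\mathcal F_t]\ge\frac{\eta_t}{32K}. \tag{9}$$

Suppose that $\eta_t>0$ and $\kappa_t=k$. Choose $j\in\{1,\dots,K\}$ with $\eta_t/4<2^{-j}\le\eta_t/2$. An integer nearest to $2^j\psi_k(x_t)$ is at distance at least $3/2$ from $2^j\psi_k(x_s)$, for every earlier round $s$ at level $k$. The sign of $\omega_{k,j}$ at that integer is therefore unexposed.

Its coefficient $\lambda$ in $W(\psi)=W_k(\psi_k(x_t))$ is at least $2^{-j}/(8K)\ge\eta_t/(32K)$. For a uniform sign $\sigma$ independent of $A$, we have $\mathbb E|A+\lambda\sigma|\ge\lambda$. This proves Eq. (9).

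**Step 3: The cost of waiting.** On $\mathcal G$, every round with $\kappa_t<m$ satisfies

$$z_m+\sum_k\psi_k\le\theta+(m-1)a\le m\Delta\le H/2 .$$

By Lemma C.1 (iii), the average gap of the group players in such a round is at least $1/(640m)$.

**Step 4: Part (1).** Take $a=1$ and $m=\lfloor\min\{\sqrt T,\,c_1(n/\log n)^{1/3}\}\rfloor$. Since $2mN=\mathcal O(m^3\log n)$, the requirements on $m$ hold for a small absolute constant $c_1$ and large $n$. Let

$$Z=\sum_{t\le T:\ \kappa_t<m}\Big(\delta_t+\frac1m\Big).$$

If the simulation completes all $m-1$ levels, then $Z\ge(m-1)/2$. Otherwise $Z\ge T/m\ge m$. So $Z\ge(m-1)/2$ always holds.

Let $\Gamma$ be the observer's cumulative gap plus the average cumulative gap of the group players, in the true run. Here $\delta_t\le1/2$, so $\eta_t\ge\delta_t-2n^{-4}$. Lemma C.1 (ii), Lemma C.2, Eq. (9) and Step 3 give

$$\mathbb E[\Gamma]\ge\frac{\mathbb E[Z]}{640K}-\mathcal O(n^{-3})=\Omega(m/\log n).$$

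The error term covers the truncation in $\eta_t$ and the event $\mathcal G^c$. The expectation is over the instance and the seed. Hence, for some fixed instance, some player has expected cumulative gap $\Omega(m/\log n)$. This proves part (1).

**Step 5: Part (2).** Take $a=\sqrt m+1/2$ and $m=\lfloor\min\{\sqrt T,\,c_1(n/\log n)^{1/4}\}\rfloor$. Now $2mN=\mathcal O(m^4\log n)$, so the requirements on $m$ hold again.

On $\mathcal G$, the observer's regret in round $t$ is $E_t^2/10$. For a group player, $F^i$ is $(1/N)$-Lipschitz in $x^i$, so the one-round regret is at least $\mathrm{Gap}^i-1/(2N)$. Since $N\ge640m$, Step 3 gives an average regret of at least $1/(1280m)$ whenever $\kappa_t<m$. Define

$$Z'=\sum_{t\le T:\ \kappa_t<m}\Big(\min\{\delta_t,1\}^2+\frac1m\Big).$$

Each completed level contributes at least $1$ to $Z'$. Indeed, either some $\delta_t\ge1$, or we can sum $\delta_t^2+1/m\ge2\delta_t/\sqrt m$ over that level. As in Step 4, $Z'\ge m-1$ always holds.

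Apply Jensen's inequality to Eq. (9). The observer's expected regret plus the groups' average expected regret is then

$$\Omega(\mathbb E[Z']/K^2)-\mathcal O(n^{-3})=\Omega(m/\log^2n).$$

Fixing an instance and a player proves part (2). $\square$

### C.4 Proof of Theorem 5.2

Take $N=\lfloor n/(2m)\rfloor$ and $\Delta=2\theta=H/(2m)$. Choose $d$ large enough that the probability in Lemma C.2 is at most $0.01$. Let

$$B=\frac{\sqrt m\,H}4=\frac{\sqrt{mN}}{32}\ge\frac{\sqrt n}{64}.$$

For $k<m$, set $a_k=0$ and $b_k=\theta$. Set $a_m=1/4$, and draw $b_m=b$ uniformly from $[B,2B]$. Note that $b\ge\theta$. Let $W(\psi)=\sigma\min\{|\psi_m|,1/4\}$, where $\sigma$ is an independent uniform sign.

Let $F^\circ$ be the operator with the same directions $e_k$, but with $a_m=0$ and $W=0$. Run the algorithm against $F^\circ$ with the same seed, and let $\ell_t=e_m^\top x_t$ along that run. This sequence is independent of $(b,\sigma)$. We discard two events.

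- Some $t<m$ has $\ell_t>\theta$. Since $\kappa_t\le t$, Lemma C.2 bounds this probability by $0.01$.
- Some $t\in[m,T]$ has $b\in[\ell_t-20\epsilon_t,\ell_t)$. This has probability at most $20\sum_t\epsilon_t/B\le1280c_0<0.02$.

Suppose that neither event occurs. Let $t^*\ge m$ be the first round with $\ell_t>b$, where $t^*=\infty$ is allowed. The operators $F$ and $F^\circ$ agree on $\{e_m^\top x\le b\}$. The two runs therefore play the same profiles up to and including round $t^*$.

If $t^*>T$, then $\psi(x_T)=0$ and $z_m(x_T)\le2B/\sqrt m=H/2$. Lemma C.1 (iii) gives $\mathrm{Gap}(x_T)\ge1/(640m)>\epsilon_T$.

If $t^*\le T$, then $\psi_m(x_{t^*})=\min\{\ell_{t^*}-b,1/4\}>20\epsilon_{t^*}$. The profile $x_{t^*}$ does not depend on $\sigma$. For at least one value of $\sigma$, we thus have $|x_{t^*}^o-\sigma\psi_m|\ge\psi_m$. Lemma C.1 (ii) then gives $\mathrm{Gap}(x_{t^*})>\epsilon_{t^*}$.

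The guarantee therefore fails with probability at least $0.97/2>1/3$, over the instance and the seed. Some fixed instance has at least this failure probability. $\square$

### C.5 Proof of Corollary 5.2.1

We may assume $C\ge1$. Set

$$\epsilon_t=Ct^{-\nu},\qquad m=\lceil(C/c_0)^{1/\nu}\rceil,\qquad T=\lceil m^{1+1/\nu}\rceil .$$

Then $\epsilon_t\le c_0$ for $t\ge m$, and $\epsilon_T\le c_0/m$. By Theorem 5.2, either $m>n/2$ or $\sum_{t=m}^T\epsilon_t>c_0\sqrt n$.

If $m>n/2$, then $C=\Omega_\nu(n^\nu)$, which suffices. Suppose instead that $m\le n/2$. For $\nu=1$, the sum is $\mathcal O(C\log n)$, so $C=\Omega(\sqrt n/\log n)$. For $\nu<1$, the sum is $\mathcal O_\nu(CT^{1-\nu})=\mathcal O_\nu(C^{1/\nu^2})$, so $C=\Omega_\nu(n^{\nu^2/2})$. $\square$
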